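\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Vl}{\mathsf{V}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\Large\bf Almost sure stabilization of jump-diffusions by hysteresis switching: a proof with one supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
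\maketitle

\begin{abstract}
We give a short proof of the stabilization theorem of Liang and Guo for jump-diffusions under hysteresis switching. We assume their two Lyapunov-like conditions and a weakened form of their requirement that jumps do not cross switching surfaces. Every solution defined for all times then switches finitely often and converges to the target almost surely, and the target is stable in probability. Such solutions exist for Lipschitz coefficients when each generator maps the outer Lyapunov-like function to a continuous function. The proof pastes the two functions into one nonnegative supermartingale. It needs no Markov or Feller property, no Borel--Cantelli argument and no invariance principle. Two examples show that the original statement needs correction: stability in mean can fail, and its alternative jump assumption is insufficient. We prove stability in mean for bounded gauges, and for the norm itself when jumps do not cross and the outer function grows superlinearly.
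\end{abstract}

\section{Introduction}

A controlled stochastic differential equation (SDE) may come with one controller that works near the target and several others that can only bring the state close to it. Hysteresis is a classical way of combining them~\cite{MMG,Prieur}. The local controller is turned on in a small ball, and it is turned off only when the state leaves a larger ball. Since noise can cause such exits, a stability proof has to show that they eventually stop.

For SDEs driven by Brownian and Poisson noise, Liang and Guo~\cite[Theorem~3.6]{LG} obtained finitely many switches and almost sure global asymptotic stability (GAS) from a local Lyapunov function $\Vl$ and an outer function $V$. Their proof follows the scheme of Mirrahimi and van Handel~\cite[Section~4]{MvH}. It bounds the probability of an exit, shows separately that every excursion returns, and iterates by means of the strong Markov property and the Borel--Cantelli lemma. Kushner's invariance theorem~\cite{Kushner}, which requires Feller continuity and uniform stochastic continuity, then gives convergence in probability. A last step upgrades this to almost sure convergence. The recent review~\cite[Section~5.2]{Review} treats hysteresis feedback along the same lines, and we know of no other proof of the theorem.

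Our starting point is that hysteresis leaves a gap between the values of $\Vl$ at which the local controller is turned on and those at which it is turned off. We follow $\Vl$ while this controller is on. While it is off, we follow a shifted and rescaled copy of $V$ that starts inside the gap. The resulting process is a nonnegative supermartingale. It loses a fixed amount at each exit and has strictly negative drift away from the target. Its total loss is finite, and the theorem follows.

The ingredients are known. Mode-dependent Lyapunov functions are standard for switched systems~\cite{Branicky,CL}, and the closest deterministic relatives of our construction are the patchy Lyapunov functions of Goebel, Prieur and Teel~\cite{GPT}. Pasting supermartingales at stopping times to count crossings is the device behind the upcrossing inequalities of Doob and Dubins; see~\cite[Chapter~II]{Neveu}. Identifying a limit from the integrability of the drift is done in~\cite{Mao} and~\cite[Proposition~4.1]{MvH}. What we add is the particular process~\eqref{eq:U}, which handles exits, returns, convergence and stability at once.

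The paper establishes the following.
\begin{enumerate}
\item \textbf{Well-posedness.} With Lipschitz coefficients, the switching times do not accumulate, provided the generators map $V$ to continuous functions (Proposition~\ref{prop:wp}).
\item \textbf{Stabilization.} Under the hypotheses \textbf{H1} and \textbf{H2} of~\cite{LG} and a jump condition \textbf{H3}, a well-posed closed loop switches finitely often and is almost surely GAS (Theorem~\ref{thm:main}). Condition \textbf{H3} is weaker than the no-crossing property used in the proof in~\cite{LG}.
\item \textbf{Two corrections.} Two parts of the printed statement of~\cite[Theorem~3.6]{LG} are false when read literally. GAS in mean can fail (Example~\ref{ex:mean}); it holds for bounded gauges, and for the norm when jumps do not cross and $V$ is superlinear (Theorem~\ref{thm:main}). Also, \cite[Assumption~3.4]{LG} cannot replace no-crossing (Example~\ref{ex:jump}); adding \textbf{H3} repairs this.
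\end{enumerate}
No result of~\cite{LG} is used.

\subsection{Preliminaries: Switched stochastic differential equations}

On a filtered probability space satisfying the usual conditions, consider the $\R^{d\times d}$-valued equation
\begin{equation}\label{eq:sde}
\dd X_t=\sum_{k=1}^m u^k_t\Big(f_k(X_{t-})\,\dd t+g_k(X_{t-})\,\dd W^k_t+\int_{|z|\le c}h_k(X_{t-},z)\,\tilde N^k(\dd t,\dd z)\Big),\qquad X_0=x_0 .
\end{equation}
The $W^k$ are real Brownian motions and the $N^k$ are Poisson random measures with intensity $\dd t\,\dd z$, all independent, and $\tilde N^k$ is the compensated measure. The predictable control $u^k_t\in\{0,1\}$ indicates whether subsystem $k\in[m]:=\{1,\dots,m\}$ is the active one. The initial state is deterministic and the target is the origin. As in~\cite[Theorem~2.2(B)]{LG}, the maps $f_k$, $g_k$ and $x\mapsto h_k(x,\cdot)\in L^2([-c,c])$ are globally Lipschitz.

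For a nonnegative $\mathcal C^2$ function $\varphi$, the generator of subsystem $k$ is
\[
\A_k\varphi(x)=D\varphi\, f_k+\tfrac12 D^2\varphi\,(g_k,g_k)+\int_{|z|\le c}\big(\varphi(x+h_k(x,z))-\varphi(x)-D\varphi\,h_k(x,z)\big)\,\dd z ,
\]
where $D\varphi$, $D^2\varphi$, $f_k$ and $g_k$ are evaluated at $x$. We use It\^o's formula and the existence and uniqueness of strong solutions of a single Lipschitz SDE~\cite[Chapters~4 and~6]{Applebaum}. We also use the following standard fact~\cite[Chapter~1]{KS}. A nonnegative c\`adl\`ag local martingale $Z$ with constant $Z_0$ is a supermartingale, and therefore
\begin{equation}\label{eq:doob}
\lim_{t\to\infty}Z_t\ \text{exists and is finite a.s.},\qquad \E[Z_t]\le Z_0,\qquad \Pb\Big(\sup_{t\ge0}Z_t\ge\lambda\Big)\le \frac{Z_0}{\lambda}\quad(\lambda>0).
\end{equation}

\subsection{Preliminaries: Hypotheses and switching law}

Let $\Lambda_l:=\{x:|x|<l\}$. Write $\mathcal K$ for the continuous nondecreasing maps of $\R_+$ into itself that vanish exactly at $0$.

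\begin{assumption}\label{ass}
There are nonnegative $\mathcal C^2$ functions $\Vl$ and $V$, functions $\mu_1,\mu_2,\nu\in\mathcal K$, an index $\jj\in[m]$, a constant $\delta>0$ and radii $0<a<l$ with $\mu_2(a)<\mu_1(l)$ such that:
\begin{itemize}
\item[\textup{\textbf{H1}:}] $\mu_1(|x|)\le\Vl(x)\le\mu_2(|x|)$ and $\A_{\jj}\Vl(x)\le-\nu(|x|)$ for $|x|\le l$.
\item[\textup{\textbf{H2}:}] $\mathbf A_V(x):=\min_{k\in[m]}\A_kV(x)<-\delta$ for $|x|\ge a$.
\item[\textup{\textbf{H3}:}] For $x\in\Lambda_l$ and $|z|\le c$, the point $y=x+h_{\jj}(x,z)$ satisfies $y\in\Lambda_l$ or $\Vl(y)\ge\mu_1(l)$.
\end{itemize}
\end{assumption}

We speak of \emph{no-crossing} when the first alternative in \textbf{H3} always holds. Fix $r\in(0,1)$ and set
\[
\Theta_k:=\{x:\ |x|>a,\ \A_kV(x)<r\mathbf A_V(x)\},\qquad k\in[m].
\]

\begin{definition}[Switching law $\sigma_1$ of~\cite{LG}]\label{def:law}
Let $\tau_0:=0$. Given $\tau_n<\infty$, put
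\[
\begin{array}{lll}
p_n:=\jj, & \tau_{n+1}:=\inf\{t\ge\tau_n: X_t\notin\Lambda_l\}, & \text{if }|X_{\tau_n}|\le a,\\[3pt]
p_n:=\arg\min_k\A_kV(X_{\tau_n}), & \tau_{n+1}:=\inf\{t\ge\tau_n: X_t\notin\Theta_{p_n}\}, & \text{if }|X_{\tau_n}|>a .
\end{array}
\]
Ties go to the smallest index, and $\tau_{n+1}:=\infty$ if $\tau_n=\infty$. The control is $u^k_t:=\sum_n\one_{\{\tau_n<t\le\tau_{n+1},\ p_n=k\}}$. We write $p(t):=p_n$ for $t\in[\tau_n,\tau_{n+1})$.
\end{definition}

\begin{remark}[Comparison with the setting of~\cite{LG}]\label{rem:compare}
The inner radius in~\cite{LG} is $a=l^*-\epsilon$ with $l^*=\mu_2^{-1}(\mu_1(l))$, a choice made so that $\mu_2(a)<\mu_1(l)$. We take the inner ball to be closed. With an open ball the rule would stall, with $\tau_{n+1}=\tau_n$, when a path enters it continuously.

The stated role of~\cite[Assumption~1.1]{LG} is that switching surfaces are reached only by continuous motion~\cite[Remark~1.2]{LG}, and it is used in that sense in the proof of~\cite[Lemma~3.5]{LG}. So understood, it gives no-crossing and hence \textbf{H3}. We need no such condition on the regions $\Theta_k$. Note also that \textbf{H3} holds for arbitrary jumps if the bound $\Vl(x)\ge\mu_1(|x|)$ is valid on the whole space.
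\end{remark}

\section{Well-posedness}

\begin{definition}
A \emph{solution} under $\sigma_1$ is an adapted c\`adl\`ag process $X$ on $\R_+$ such that $\tau_n\to\infty$ almost surely and~\eqref{eq:sde} holds.
\end{definition}

The condition $\tau_n\to\infty$ just says that $\sigma_1$ selects a subsystem at every time. In~\cite{LG} it is attributed to the overlap of the open regions. We supply the usual hysteresis argument (compare~\cite{MMG} and~\cite[Theorem~2]{KMMS}), and make explicit the continuity on which openness and overlap rest.

\begin{proposition}\label{prop:wp}
Suppose that \textup{\textbf{H2}} holds and that each $\A_kV$ is finite and continuous on $\{|x|\ge a\}$. Then for every $x_0$ there is a unique solution under $\sigma_1$.
\end{proposition}

\begin{proof}
Between consecutive switching times, \eqref{eq:sde} is a single Lipschitz SDE. By induction, $X$ exists and is unique up to each $\tau_n$. Let $\tau_\infty:=\lim_n\tau_n$. Linear growth and Gr\"onwall's lemma bound $\E|X_{t\wedge\tau_n}|^2$ uniformly in $n$ and $t\le T$, so $\E\int_0^{T\wedge\tau_\infty}|X_s|^2\dd s<\infty$ for every finite $T$. The integrals in~\eqref{eq:sde} therefore define a c\`adl\`ag process on all of $\R_+$, which agrees with $X$ up to each $\tau_n$. In particular, on $\{\tau_\infty<\infty\}$ the sequence $X_{\tau_n}$ has a limit $y$. We show that this is impossible.

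If $|X_{\tau_n}|\le a$ then $|X_{\tau_{n+1}}|\ge l$. Convergence thus forces $|X_{\tau_n}|>a$ for all large $n$, and $|y|\ge a$. Choose $k$ with $p_n=k$ infinitely often. For large such $n$, the point $X_{\tau_{n+1}}$ lies outside the open set $\Theta_k$, so
\[
\A_kV(X_{\tau_n})=\mathbf A_V(X_{\tau_n}),\qquad \A_kV(X_{\tau_{n+1}})\ge r\mathbf A_V(X_{\tau_{n+1}}).
\]
In the limit $(1-r)\mathbf A_V(y)\ge0$, which contradicts \textbf{H2}.
\end{proof}

The continuity hypothesis is automatic if $V$ has at most quadratic growth, or if each $h_k$ is bounded on bounded sets. Indeed, when $x_n\to x$, the functions $V(x_n+h_k(x_n,\cdot))$ then converge in measure and are uniformly integrable. This hypothesis plays no role in the next section.

\section{Stabilization by hysteresis switching}

Call a continuous function $\psi\ge0$ with $\psi(0)=0$ a \emph{gauge}.

\begin{definition}\label{def:stab}
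The origin is
\begin{enumerate}
\item \emph{stable in probability} if, for each $\varepsilon>0$, $\Pb(|X_t|\ge\varepsilon\text{ for some }t)\to0$ as $x_0\to0$;
\item \emph{almost surely GAS} if, in addition, $X_t\to0$ almost surely for every $x_0$;
\item \emph{GAS in $\psi$-mean} if $\sup_t\E[\psi(X_t)]\to0$ as $x_0\to0$, and $\E[\psi(X_t)]\to0$ as $t\to\infty$ for every $x_0$. For $\psi(x)=|x|$ we say \emph{GAS in mean}.
\end{enumerate}
\end{definition}

\subsection{Design of the supermartingale}

Let $X$ be a solution. We cut time into \emph{phases} $[\st_i,\st_{i+1})$, starting from $\st_0:=0$. If $|X_{\st_i}|\le a$, the phase is \emph{local} and ends when $|X_t|\ge l$ for the first time. Otherwise it is \emph{outer} and ends when $|X_t|\le a$ for the first time. The two types alternate. Every finite $\st_i$ is one of the $\tau_n$, so $\st_i\to\infty$. During a local phase $p(t)=\jj$ and $X_t\in\Lambda_l$. During an outer phase $X_t\in\Theta_{p(t)}$.

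Define $\alpha,\gamma>0$ by
\[
\mu_2(a)=\alpha,\qquad \mu_1(l)=\alpha+2\gamma ,
\]
and let $\eta_i:=\gamma/(1+V(X_{\st_i}))$. For $t\in[\st_i,\st_{i+1})$ set
\begin{equation}\label{eq:U}
U_t:=\varphi_i(X_t),\qquad\text{where}\qquad
(\varphi_i,\,w_t):=
\begin{cases}
\big(\Vl,\ \nu(|X_t|)\big)&\text{in a local phase},\\
\big(\alpha+\eta_iV,\ \eta_i r\delta\big)&\text{in an outer phase}.
\end{cases}
\end{equation}
By \textbf{H1} and $V\ge0$,
\begin{equation}\label{eq:lower}
U_t\ge\mu_1(|X_t|)\wedge\alpha\qquad\text{for all }t\ge0 .
\end{equation}
Let $\mathfrak n_t$ be the number of local phases that have ended by time $t$.

\begin{lemma}\label{lem}
Under \textup{\textbf{H1}--\textbf{H3}}, there is a nondecreasing process $B$ with $B_0=0$ such that $Z:=U+B$ is a local martingale and
\begin{equation}\label{eq:B}
B_t\ge\gamma\,\mathfrak n_t+\int_0^tw_s\,\dd s .
\end{equation}
\end{lemma}

\begin{proof}
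We look at $U$ first inside a phase and then at a change of phase, and finally add the contributions.

\smallskip\noindent\emph{Step 1.}
In phase $i$ we have $b_s:=-\A_{p(s)}\varphi_i(X_s)\ge w_s$. In a local phase this is \textbf{H1}, and in an outer phase it follows from $X_s\in\Theta_{p(s)}$ and \textbf{H2}. Since $\eta_i$ is bounded and known at time $\st_i$, It\^o's formula shows that
\[
M^i_t:=\varphi_i(X_{t\wedge\st_{i+1}})-\varphi_i(X_{t\wedge\st_i})+\int_{t\wedge\st_i}^{t\wedge\st_{i+1}}b_s\,\dd s
\]
is a local martingale (with $M^i=0$ if $\st_i=\infty$). The integrability needed to compensate the jumps is automatic. Indeed, $\A_k\varphi_i(x)$ differs from $\int_{|z|\le c}\varphi_i(x+h_k(x,z))\,\dd z$ by a locally bounded function of $x$. This integral has a nonnegative integrand, and $b_s\ge0$ makes it locally bounded along the path.

\smallskip\noindent\emph{Step 2.}
For $i\ge1$ with $\st_i<\infty$, let $y:=X_{\st_i}$ and $\Delta_i:=\varphi_{i-1}(y)-\varphi_i(y)$. If an outer phase ends at $\st_i$, then $|y|\le a$. Hence $\varphi_i(y)=\Vl(y)\le\alpha\le\varphi_{i-1}(y)$, and $\Delta_i\ge0$.

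If a local phase ends at $\st_i$, then either $X$ is continuous there and $|y|=l$, or $y$ is reached by a jump of subsystem $\jj$. Almost surely such a jump starts in $\Lambda_l$, because the predictable set $\{s\in(\st_{i-1},\st_i]:X_{s-}\notin\Lambda_l\}$ is Lebesgue-null and so carries no atom of $N^{\jj}$. By \textbf{H1} in the first case and \textbf{H3} in the second, $\varphi_{i-1}(y)=\Vl(y)\ge\alpha+2\gamma$. The choice of $\eta_i$ gives $\varphi_i(y)\le\alpha+\gamma$. Hence $\Delta_i\ge\gamma$.

\smallskip\noindent\emph{Step 3.}
The process $B_t:=\int_0^tb_s\,\dd s+\sum_{i\ge1:\,\st_i\le t}\Delta_i$ is nondecreasing and satisfies~\eqref{eq:B}. Telescoping gives $U+B=U_0+\sum_iM^i$. When stopped at $\st_n$, the last sum is a finite sum of local martingales. Since $\st_n\to\infty$, it is a local martingale.
\end{proof}

\subsection{Stability analysis}

\begin{theorem}\label{thm:main}
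Suppose that \textup{\textbf{H1}--\textbf{H3}} hold and that~\eqref{eq:sde} has a solution under $\sigma_1$ from every initial state, as it does in the setting of Proposition~\ref{prop:wp}. Then:
\begin{enumerate}[\upshape(i)]
\item Almost surely there are finitely many switches. After the last one, subsystem $\jj$ is active and $X$ stays in $\Lambda_l$.
\item The origin is almost surely GAS.
\item The origin is GAS in $\psi$-mean for every bounded gauge $\psi$.
\item Under no-crossing, the same is true for every gauge with $\psi=o(V)$ at infinity. In particular, the origin is then GAS in mean if $V(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The local martingale $Z=U+B$ is nonnegative, so it has a finite limit by~\eqref{eq:doob}. Since $B$ is nondecreasing and $B\le Z$, both $B$ and $U$ have finite limits. By~\eqref{eq:B}, almost surely
\[
\mathfrak n_\infty<\infty\qquad\text{and}\qquad\int_0^\infty w_s\,\dd s<\infty .
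\]

(i) The first bound shows that there is a last phase. The second shows that it is local, because $w$ is a positive constant on an outer phase. No switch occurs inside a local phase, and only finitely many occur before it, since $\tau_n\to\infty$.

(ii) On the last phase $w_t=\nu(|X_t|)$ is integrable, so $\liminf_t|X_t|=0$. There we also have $U_t\le\mu_2(|X_t|)$, so the limit of $U$ is $0$. By~\eqref{eq:lower}, $X_t\to0$. If $|x_0|\le a$, then $Z_0=\Vl(x_0)$, and~\eqref{eq:lower} and~\eqref{eq:doob} give
\begin{equation}\label{eq:stab}
\Pb\big(|X_t|\ge\varepsilon\text{ for some }t\big)\le\Pb\Big(\sup_tZ_t\ge\mu_1(\varepsilon)\wedge\alpha\Big)\le\frac{\mu_2(|x_0|)}{\mu_1(\varepsilon)\wedge\alpha}.
\end{equation}
This is stability in probability.

(iii) Bounded convergence gives $\E[\psi(X_t)]\to0$. For $|x_0|\le a$, the quantity $\sup_t\E[\psi(X_t)]$ is at most $\sup_{\Lambda_\varepsilon}\psi$ plus $\|\psi\|_\infty$ times the right side of~\eqref{eq:stab}. Let $x_0\to0$ and then $\varepsilon\to0$.

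(iv) Let $\bar v:=\max\{V(x):|x|\le l\vee|x_0|\}$. Under no-crossing, Step~2 shows that an outer phase starts at $x_0$ or on $\{|x|=l\}$, so $\eta_i\ge\gamma/(1+\bar v)$. Hence $V(X_t)\le\bar v+(1+\bar v)U_t/\gamma$ at all times. Since $\E[U_t]\le U_0\le\alpha+\gamma$, we get $\sup_t\E[V(X_t)]\le C<\infty$, with the same $C$ for all $|x_0|\le l$. Given $\theta>0$, choose $L>0$ with $\psi\le L+\theta V$. Then
\[
\E[\psi(X_t)]\le\E[\psi(X_t)\wedge L]+\theta C .
\]
Apply (iii) to $\psi\wedge L$ and let $\theta\to0$.
\end{proof}

\begin{remark}
GAS in mean is not defined in~\cite{LG}. The statement about means derived in the proof there is that $\E[\Vl(X_t)\mid\Omega_l]\to0$, where $\Omega_l$ is an event on which $X$ never leaves $\Lambda_l$. This follows from (iii) with $\psi=\Vl\wedge\mu_2(l)$.
\end{remark}

\section{Hysteresis switching for stochastic master equations}

The same argument covers the quantum counterpart~\cite[Proposition~4.8]{LG} when the local function is $\mathcal C^2$ and \textbf{H3} holds. Let $\mathcal S$ be the compact set of density matrices on a finite-dimensional Hilbert space. The switched stochastic master equation is~\eqref{eq:sde} on $\mathcal S$ with
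\begin{align*}
f_k(\rho)&=-\mathrm i[H_k,\rho]+\sum_{A=L_k,C_k,D_k}\big(A\rho A^*-\tfrac12A^*A\rho-\tfrac12\rho A^*A\big),\\
g_k(\rho)&=C_k\rho+\rho C_k^*-\Tr[(C_k+C_k^*)\rho]\,\rho,\\
h_k(\rho,z)&=\Big(\frac{D_k\rho D_k^*}{\Tr[D_k\rho D_k^*]}-\rho\Big)\one_{\{0<z\le\Tr[D_k\rho D_k^*]\}},
\end{align*}
where $H_k=H_k^*$ and $c\ge\max_k\|D_k\|^2$. Each subsystem has a unique strong solution, and this solution stays in $\mathcal S$~\cite{Pellegrini}. Let $\Pi_0$ be the orthogonal projection onto the target subspace, and put $\mathbf d_0(\rho):=\|\rho-\Pi_0\rho\Pi_0\|$.

\begin{proposition}
Replace $|x|$ by $\mathbf d_0(\rho)$ in Assumption~\ref{ass}, in the switching law and in Definition~\ref{def:stab}, where convergence to $0$ now means $\mathbf d_0\to0$. Suppose that \textup{\textbf{H1}--\textbf{H3}} hold on $\mathcal S$, with $\Vl$ of class $\mathcal C^2$ near $\mathcal S$ and $V(\rho)=\Tr[K\rho]$ for some $K\ge0$. Then there is a unique solution from each $\rho_0\in\mathcal S$, it switches finitely often almost surely, and the target subspace is GAS almost surely and in mean.
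\end{proposition}

\begin{proof}
The functions $\A_kV=\Tr[Kf_k(\cdot)]$ are continuous and the coefficients are bounded on $\mathcal S$. The proof of Proposition~\ref{prop:wp} therefore applies, without the Gr\"onwall estimate. Lemma~\ref{lem} and Theorem~\ref{thm:main}(i)--(ii) use only that $|\cdot|$ is nonnegative and continuous and that the coefficients are locally bounded. Finally, $\mathbf d_0$ is bounded, so the proof of (iii) applies with $\psi=\mathbf d_0$.
\end{proof}

\section{Conclusion}

Under \textbf{H1}--\textbf{H3}, the gap $\mu_2(a)<\mu_1(l)$ leaves room to join the local and outer Lyapunov-like functions into one supermartingale. For a well-posed closed loop, its convergence gives finite switching and attractivity, and its maximal inequality gives stability. The exponential rates in~\cite{LG} rest on further local hypotheses and have not been revisited here.

\appendix
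\section{Appendix}

Both examples have $d=1$ and Lipschitz coefficients, and the functions $\A_kV$ are continuous. The functions $\Vl$ and $V$ vanish only at $0$, as~\cite{LG} requires. Neither example is needed for the proofs above.

\begin{example}[GAS in mean can fail]\label{ex:mean}
Take a single subsystem without jumps,
\[
\dd X_t=-X_t(2-|X_t|)^+\,\dd t+X_t\,\dd W_t ,
\]
so that every assumption on jumps holds trivially. Hypothesis \textbf{H1} holds with $l=1$, $\Vl(x)=x^2$ and $\mu_1(s)=\mu_2(s)=\nu(s)=s^2$. For $V(x)=\log(1+x^2)$,
\[
\A V(x)=-\frac{2x^2(2-|x|)^+}{1+x^2}+\frac{x^2(1-x^2)}{(1+x^2)^2}.
\]
This is negative for $x\ne0$ and tends to $-1$ at infinity, so \textbf{H2} holds for every $a\in(0,1)$.

Let $x_0>2$ and let $T$ be the hitting time of $2$. The solution stays positive, and up to time $T$ it equals the martingale $x_0e^{W_t-t/2}$. Hence
\[
\E[X_t]\ge\E[X_t\one_{\{T>t\}}]=x_0-2\,\Pb(T\le t)\ge x_0-2\qquad\text{for all }t .
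\]
Thus $\E|X_t|\not\to0$. The weaker notion based on $|\E X_t|$, as in~\cite[Definition~2.2]{LGT}, fails too.

Linear growth of $V$ does not help. Let $v(0)=v'(0)=0$ and $v''(x)=2(1-|x|)^+$. Then $\A v=-x^2(2-|x|)^2+x^2(1-|x|)\le0$ on $[-1,1]$, and $\A v=-|x|(2-|x|)^+\le0$ elsewhere. So $V+v$ also satisfies \textbf{H2}, and $(V+v)(x)/|x|\to1$ at infinity.
\end{example}

\begin{example}[Restricting only the jumps from the inner ball is not enough]\label{ex:jump}
In~\cite[Assumption~3.4]{LG}, where $\jj=m$, jumps of each subsystem $k<m$ must preserve $\Theta_k$, and jumps from the inner ball must land in $\Lambda_l$. Jumps of subsystem $\jj$ from the annulus $a<|x|<l$ are unrestricted.

Take $m=\jj=2$, $c=1/2$ and $g_1=g_2=0$. For $\kappa>0$ define
\[
J(x):=-2x^++5(-x-1)^+,\qquad \beta(x):=\kappa\min\{|x+2|,(-x)^+\},
\]
and set $h_2(x,z)=J(x)-x$ and $f_2(x)=\beta(x)+J(x)-x$. Subsystem $2$ follows $\dot x=\beta(x)$ and jumps from $x$ to $J(x)$ at rate one, so $\A_2\varphi=\beta\varphi'+\varphi\circ J-\varphi$.

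Choose $\Vl\in\mathcal C^2$, positive away from $0$, with $\Vl=x^4$ on $(-\infty,0]$, $\Vl=81x^4$ on $[0,4]$ and $\Vl(5)=1$. Put $a=1$, $l=4$, $\mu_1(s)=s^4$ and $\mu_2(s)=81s^4$. Then $\A_2\Vl=-65x^4$ on $[0,4]$ and $\A_2\Vl\le-x^4$ on $[-1,0]$. On $[-4,-1]$, the term $\beta\Vl'$ is negative except at $-2$, where $\Vl\circ J-\Vl=-15$. By compactness, $\A_2\Vl<0$ on $[-4,-1]$ once $\kappa$ is large. So \textbf{H1} holds with $\nu(s)$ a small multiple of $s^4$.

Let $f_1(x)=-(\kappa+1)x$, $h_1=0$ and $V(x)=x^2$. For $x\neq0$,
\[
\A_1V(x)=-(2\kappa+2)x^2<-(2\kappa+1)x^2\le\A_2V(x).
\]
Hence \textbf{H2} holds, the minimizing index is always $1$, and $\Theta_1=\{|x|>1\}$. Subsystem $1$ has no jumps and $J([-1,1])=[-2,0]\subset\Lambda_4$, so~\cite[Assumption~3.4]{LG} is satisfied. So is~\cite[Assumption~1.1(i)]{LG} for the cover $\{\Theta_1,\Lambda_4\}$, if it is required only of some subsystem at each point rather than of the active one.

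Start from $x_0=5$. Subsystem $1$ carries the state to $1$, where subsystem $2$ takes over. Since $\beta(1)=\beta(-2)=0$, the state waits at $1$, jumps to $-2$, waits again, and jumps to $5$. This cycle repeats forever. Almost surely there are infinitely many switches and $X_t\not\to0$. Here \textbf{H3} fails, because $\Vl(5)<\mu_1(4)$.
\end{example}

\end{document}
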